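\documentclass[abstract,10pt]{scrartcl}

\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ru}{\mathrm{u}}
\newcommand{\ry}{\mathrm{y}}

\title{Robustness of large-amplitude, high-frequency extremum seeking with noncommuting control vector fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
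We study the extremum seeking law analyzed by Suttner and Dashkovskiy for control vector fields that need not commute. Input and output disturbances are bounded and measurable, and they may resonate with the dither. If the dither generates a periodic flow, then semi-global practical input-to-state stability (ISS), in coordinates moving with this flow, is equivalent to ISS of an averaged system whose input depends on the dither phase. We then construct dithers that depend only on the number of inputs, a bracket length~$r$, and an amplitude parameter. For any smooth drift they give a semi-global practical ISS estimate for disturbances below explicit amplitude-dependent scales. This requires an objective with compact superlevel sets and, away from its maximizers, an ascent direction among the Lie brackets of length at most~$r$. Suppose also that the maximizer is unique and nondegenerate, that these brackets span there, and that the control distribution has constant rank nearby. Then tuning to a small output noise level~$\varepsilon$ gives an ultimate error~$O(\sqrt{\varepsilon})$ for every~$r$. No deterministic output feedback achieves a better order uniformly over nearby objectives. Under global growth conditions and with a large filter gain, the estimate extends to disturbances of any size.
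\end{abstract}

\section{Introduction}\label{sec:intro}
An extremum seeking controller steers a plant towards a maximizer of an objective function of which only measured values are available. Perturbation-based schemes~\cite{Krstic2000,Zhang2007,Duerr2013} find ascent directions by correlating the measurement with an oscillatory dither. A measurement error that is synchronized with the dither is then mistaken for a gradient. It is therefore important to know how much accuracy such a scheme retains when nothing is known about the disturbances except their size.

Suttner and Dashkovskiy~\cite{SD} addressed this question for a control-affine plant under a large-amplitude, high-frequency law. Their main theorem transfers asymptotic stability and input-to-state stability (ISS) from an averaged system to the closed loop, in a semi-global practical sense and for general $L_\infty$-disturbances. It assumes that the control vector fields are complete and commute, so that their Lie brackets provide no new directions of motion. Stability of the averaged system is a hypothesis, which is verified in~\cite{SD} for a single integrator and for a unicycle with constant turning rate. Later work includes ISS-like properties of Lie bracket approximations~\cite{Labar2022} and, for static maps, global practical stability~\cite{Abdelgalil2024} and robustness against delays and small disturbances~\cite{Li2026}.

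For nonholonomic plants, Suttner~\cite{Suttner2020} obtained extremum seeking laws from approximations of higher-order Lie brackets. Grushkovskaya and Zuyev~\cite{GZ2020} treated driftless plants for which brackets of length two suffice, using knowledge of the vector fields and of the state. We are not aware of a result for general, unknown nonholonomic plants that determines the accuracy attainable under bounded measurement errors. One might expect this accuracy to deteriorate with the bracket length, because a commutator loop of size~$a$ moves the state only by order~$a^k$ along a bracket of length~$k$.

In this paper, we keep the control law of~\cite{SD} and drop commutativity. Theorem~\ref{thm:1} extends the main theorem of~\cite{SD} to all dithers with a periodic flow and turns it into an equivalence. Our main result, Theorem~\ref{thm:2}, removes the hypothesis on the averaged system by a plant-independent choice of dithers. It needs compact superlevel sets and ascent directions among the brackets of length at most a known number~$r$. Suppose also that the maximizer~$x_\ast$ is unique and nondegenerate, that these brackets span at~$x_\ast$, and that the control distribution has constant rank near~$x_\ast$. Then, on compact sets of initial states and for all frequencies $\omega\geq a^{-6}$,
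\[
|x(t)-x_\ast| \leq C\Big(e^{-\lambda(t-t_0)/a}\,|x(t_0)-x_\ast| + a + a^{-3}\|d_{\ry}\|^2 + a^3\|d_{\ru}\|^2\Big)
\]
as long as the sum of the last three terms is small. Here $a$ is the amplitude parameter, and $d_{\ry},d_{\ru}$ are the output and input disturbances. None of the powers of~$a$ depends on~$r$. For $\|d_{\ry}\|\leq\varepsilon$ and bounded~$d_{\ru}$, the choice $a=\sqrt{\varepsilon}$ gives an error of order~$\sqrt{\varepsilon}$. In the minimax sense of Proposition~\ref{prop:lower}, this order is optimal even for a single integrator. Theorem~\ref{thm:3} admits disturbances of any size under global growth conditions and with a large filter gain.

Several of our tools are known. Averaged systems with phase-dependent inputs, and their two-sided approximation property, appear in Bombrun and Pomet~\cite{BP2013}. The transfer of ISS by averaging is developed in~\cite{NT2001,TMN2003}. Inputs that retrace their own path are the basis of Coron's return method~\cite{Coron1992}. Theorem~\ref{thm:1} combines these ideas. The approximation of bracket flows by many small loops is also classical~\cite{MM1992,Liu1997}. The main new ingredient is a telescoping identity (Lemma~\ref{lem:identity}), which produces ascent along brackets of every length from finite differences of order at most two. This keeps the order of the noise amplification independent of~$r$.

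Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:stability} relates the stability of an oscillatory system to that of its average. The dithers are constructed in Section~\ref{sec:approx}. Section~\ref{sec:ES} contains the three theorems and the lower bound, and Section~\ref{sec:examples} gives examples. Theorems~\ref{thm:2} and~\ref{thm:3} are proved in Appendix~\ref{sec:appendix}.

\section{Notation and Definitions}\label{sec:notation}
We write $|\cdot|$ for the Euclidean norm, $|\xi|_K$ for the distance from~$\xi$ to a set~$K$, and $\mathbf{e}_j$ for the $j$th unit vector. Signals are measurable and essentially bounded, with essential supremum norm~$\|\cdot\|$. For a map~$g$ on~$\R^N$, the number $\|g\|_q$ is the supremum of its derivatives of orders $0,\ldots,q$. The classes $\mathcal{K}$, $\mathcal{K}_\infty$, $\mathcal{KL}$ have their usual meaning~\cite{Khalil}. A \emph{manifold} is a closed smooth submanifold of a Euclidean space, of positive dimension and without boundary. The letters $C,c$ denote positive constants that may change from line to line.

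For a smooth vector field~$A$, we denote the flow by~$\Phi^A_s$ and the Lie derivative of a function~$\varphi$ by~$A\varphi$. The Lie bracket is $[A,B]\varphi=A(B\varphi)-B(A\varphi)$. The pull-back by a diffeomorphism~$g$ is $g^\ast A=(Dg)^{-1}(A\circ g)$.

Let $F_1,\ldots,F_m$ be smooth vector fields. A \emph{multi-index} $I=(i_1,\ldots,i_k)$ has entries in $\{1,\ldots,m\}$ and length $|I|=k\geq1$. We set
\[
F_{(j)} := F_j, \qquad F_{(J,j)} := [F_J,F_j].
\]
A \emph{word} is a finite, possibly empty list $((i_1,s_1),\ldots,(i_n,s_n))$ with $s_l\in\R$. Its \emph{end map} is $\Phi^{F_{i_n}}_{s_n}\circ\cdots\circ\Phi^{F_{i_1}}_{s_1}$. Its \emph{intermediate maps} are obtained by stopping this succession of flows at any moment. The \emph{inverse} word has the opposite order and the opposite signs of the~$s_l$.

\section{Stability Notions}\label{sec:stability}
Let $\M$ be a manifold and let $f(\tau,\xi,d)=f_0(\tau,\xi)+\sum_{k=1}^n d^kf_k(\tau,\xi)$. We assume that the time-dependent vector fields~$f_k$ are measurable and $T$-periodic in~$\tau$, and that on every compact set they are bounded and Lipschitz in~$\xi$, uniformly in~$\tau$. We compare the systems
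\begin{align}
\dot{\tilde\xi}(t) &= f(\omega t,\tilde\xi(t),d(t)), \label{eq:osc}\\
\dot{\bar\xi}(t) &= \frac1T\int_0^T f(\tau,\bar\xi(t),\delta(t,\tau))\dd\tau. \label{eq:avg}
\end{align}
The input of the \emph{averaged system}~\eqref{eq:avg} is a signal $\delta\colon\R\times[0,T)\to\R^n$. Its second argument represents the phase of the dither. Let $K\subset\M$ be nonempty and compact, $\beta\in\mathcal{KL}$, and $\gamma\in\mathcal{K}$.

\begin{defn}
System~\eqref{eq:avg} is \emph{ISS} w.r.t.~$K$ with $(\beta,\gamma)$ if all its maximal solutions exist for $t\geq t_0$ and satisfy
\[
|\bar\xi(t)|_K \leq \beta(|\bar\xi(t_0)|_K,t-t_0)+\gamma(\|\delta\|).
\]
It is \emph{0-GAS} (globally asymptotically stable for zero input) w.r.t.~$K$ with~$\beta$ if this holds for $\delta=0$.
\end{defn}

The next two notions of semi-global practical uniform asymptotic stability (SGPUAS) are those of~\cite{SD}.

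\begin{defn}\label{def:sgpuas}
System~\eqref{eq:osc} is \emph{large-disturbance SGPUAS} w.r.t.~$K$ with $(\beta,\gamma)$ if, for all $\rho,\nu,\bar d>0$, there is $\omega_0>0$ such that every maximal solution with $\omega\geq\omega_0$, $\|d\|\leq\bar d$, $t_0\in\R$, and $|\tilde\xi(t_0)|_K\leq\rho$ satisfies
\[
|\tilde\xi(t)|_K \leq \beta(|\tilde\xi(t_0)|_K,t-t_0)+\gamma(\|d\|)+\nu \qquad \forall t\geq t_0.
\]
It is \emph{small-disturbance SGPUAS} w.r.t.~$K$ with~$\beta$ if, for all $\rho,\nu>0$, there are $\omega_0,\bar d>0$ such that the same holds without the term $\gamma(\|d\|)$.
\end{defn}

Let $\mathcal{J}_k:=[kT/\omega,(k+1)T/\omega)$ for $k\in\mathbb{Z}$. To an input~$\delta$ of~\eqref{eq:avg} we assign the input~$\delta_\omega$ of~\eqref{eq:osc} given by
\[
\delta_\omega\Big(\frac{kT+\tau}{\omega}\Big) := \frac{\omega}{T}\int_{\mathcal{J}_k}\delta(t,\tau)\dd t, \qquad \tau\in[0,T).
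\]
Then $\|\delta_\omega\|\leq\|\delta\|$. Conversely, every~$d$ equals~$\delta_\omega$ for some~$\delta$ with $\|\delta\|=\|d\|$: take $\delta(t,\tau):=d((kT+\tau)/\omega)$ for $t\in\mathcal{J}_k$. The following lemma is a version of \cite[Theorem~3.7]{BP2013}.

\begin{lem}\label{lem:avg}
Let $\mathcal{C}\subset\M$ be compact and $\Delta,\bar d>0$. There is $C_0>0$ with the following property. Suppose that $\|d\|,\|\delta\|\leq\bar d$, that $\theta:=C_0(1/\omega+\|d-\delta_\omega\|)<1$, and that $\tilde\xi(t_0)=\bar\xi(t_0)$. If one of the solutions $\tilde\xi,\bar\xi$ exists and stays in~$\mathcal{C}$ on $[t_0,t_0+\Delta]$, then both exist on this interval and $|\tilde\xi-\bar\xi|\leq\theta$ there.
\end{lem}
\begin{proof}
Let $L$ be a bound and a Lipschitz constant in $(\xi,d)$ for~$f$ on $\{|\xi|_{\mathcal{C}}\leq1,\ |d|\leq\bar d\}$. We work on an interval on which both solutions satisfy $|\xi|_{\mathcal{C}}\leq1$. Let $E(t,\xi)$ be $f(\omega t,\xi,\delta_\omega(t))$ minus the right-hand side of~\eqref{eq:avg} at~$\xi$. Since $f$ is affine in~$d$, Fubini's theorem gives $\int_{\mathcal{J}_k}E(t,\xi)\dd t=0$ for fixed~$\xi$. Freeze~$\bar\xi$ on each complete interval~$\mathcal{J}_k$, and bound the at most two incomplete intervals directly. This gives
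\[
\Big|\int_{t_0}^tE(s,\bar\xi(s))\dd s\Big| \leq (4L+2L^2\Delta)\frac{T}{\omega}.
\]
Hence
\[
|\tilde\xi(t)-\bar\xi(t)| \leq (4L+2L^2\Delta)\frac{T}{\omega}+L\Delta\|d-\delta_\omega\|+L\int_{t_0}^t|\tilde\xi-\bar\xi|\dd s.
\]
Gronwall's lemma gives the bound for a suitable~$C_0$. Since $\theta<1$, neither solution reaches distance~$1$ from~$\mathcal{C}$.
\end{proof}

\begin{prop}\label{prop:equiv}
With respect to~$K$, the following equivalences hold.
\begin{enumerate}[label=(\alph*)]
\item System~\eqref{eq:avg} is 0-GAS with~$\beta$ if and only if~\eqref{eq:osc} is small-disturbance SGPUAS with~$\beta$.
\item System~\eqref{eq:avg} is ISS with $(\beta,\gamma)$ if and only if~\eqref{eq:osc} is large-disturbance SGPUAS with $(\beta,\gamma)$.
\end{enumerate}
\end{prop}
\begin{proof}
We start with~(b). Suppose that~\eqref{eq:avg} is ISS. Put $R:=\rho+\beta(\rho,0)+\gamma(\bar d)+\nu$ and choose $\Delta>0$ with $\beta(R,\Delta)\leq\nu/2$. Write $d=\delta_\omega$ with $\|\delta\|=\|d\|$. Averaged solutions that start in $\{|\xi|_K\leq R\}$ remain in a fixed compact set. So Lemma~\ref{lem:avg} provides~$\omega_0$ such that, for $\omega\geq\omega_0$, the inequality $|\tilde\xi(t')|_K\leq R$ implies existence on $[t',t'+\Delta]$ and
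\[
|\tilde\xi(t)|_K \leq \beta(|\tilde\xi(t')|_K,t-t')+\gamma(\|d\|)+\nu/2, \qquad t\in[t',t'+\Delta].
\]
With $t'=t_0$, this gives the claim and the bound~$R$ on $[t_0,t_0+\Delta]$. With $t'=t-\Delta$, induction over intervals of length~$\Delta$ gives $|\tilde\xi(t)|_K\leq\gamma(\|d\|)+\nu\leq R$ for all $t\geq t_0+\Delta$.

Conversely, fix $\delta$, an initial value, and $\Delta,\nu>0$. For large~$\omega$, the solution of~\eqref{eq:osc} with $d=\delta_\omega$ obeys the estimate in Definition~\ref{def:sgpuas} and thus stays in a fixed compact set. By Lemma~\ref{lem:avg}, $\bar\xi$ exists on $[t_0,t_0+\Delta]$ and is the uniform limit of these solutions. Let $\omega\to\infty$ and then $\nu\to0$.

The same arguments with $\delta=0$ prove~(a). In the direct part, $\bar d$ is chosen so small that Lemma~\ref{lem:avg} still gives an error of at most~$\nu/2$.
\end{proof}

\section{Robust Lie Bracket Approximations}\label{sec:approx}
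In this section, $r\geq1$ is a fixed integer, $F_0,\ldots,F_m$ are smooth vector fields on~$\R^N$, and $\psi$ is a smooth function on~$\R^N$. The constructions below involve only $m$, $r$, and $a\in(0,1]$. For the estimates we use the following bounds, which can always be arranged by a cutoff outside a given compact set.

\begin{assum}\label{ass:bounds}
The vector fields $F_1,\ldots,F_m$ and each of their derivatives are bounded, $|F_0(x)|\leq C(1+|x|)$, and the second and third derivatives of~$\psi$ are bounded.
\end{assum}

Define words $w_J(s)$ recursively. The word $w_{(j)}(s)$ is $((j,s))$. The word $w_{(J,j)}(s)$ is the concatenation of $w_J(s)$, $w_{(j)}(s)$, the inverse of $w_J(s)$, and the inverse of $w_{(j)}(s)$. For $|J|=k$, the \emph{probe} of~$J$ consists of $n$ copies of $w_J(s)$, where
\[
n := \lceil a^{1-k}\rceil, \qquad s := (a/n)^{1/k} \leq a.
\]
Let $P_J$ be its end map. In particular, $P_{(j)}=\Phi^{F_j}_a$.

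\begin{lem}\label{lem:probe}
Suppose that Assumption~\ref{ass:bounds} holds, and fix~$J$. There is~$C$ such that, for all sufficiently small~$a$ and every intermediate map~$g$ of the probe,
\[
\|P_J-\id-aF_J\|_2 \leq Ca^2, \qquad \|g-\id\|_2 \leq Ca.
\]
\end{lem}
\begin{proof}
Let $\Psi_{J,s}$ be the end map of $w_J(s)$, and let $\mathcal{P}_J$ be the formal Taylor series in~$s$ of the operator $\varphi\mapsto\varphi\circ\Psi_{J,s}$. Then $\mathcal{P}_J=1+s^kF_J+O(s^{k+1})$. Indeed, this is clear for $k=1$, and with $\mathcal{Q}:=\mathcal{P}_{(j)}$ the induction step is
\[
\mathcal{P}_{(J,j)}-1 = (\mathcal{P}_J\mathcal{Q}-\mathcal{Q}\mathcal{P}_J)\,\mathcal{P}_J^{-1}\mathcal{Q}^{-1} = s^{k+1}[F_J,F_j]+O(s^{k+2}).
\]
Every derivative of $\Psi_{J,s}(x)-x$ in $(s,x)$ is bounded for $|s|\leq1$. By Taylor's theorem, $\Psi_{J,s}=\id+s^kH$ with $\|H-F_J\|_3\leq Cs$.

Write the $l$th iterate of~$\Psi_{J,s}$ as $\id+b_l$, so that $b_0=0$ and $b_{l+1}=b_l+s^kH\circ(\id+b_l)$. If $\|b_l\|_2\leq1$, the chain rule gives $\|H\circ(\id+b_l)-H\|_2\leq C\|b_l\|_2$. By induction, $\|b_l\|_2\leq Cls^k\leq Ca$ for $l\leq n$ and small~$a$. Summing the recursion and using $ns^k=a$, we get $\|b_n-aH\|_2\leq Ca^2$. Since $s\leq a$, the first estimate follows. An intermediate map has the form $(\id+b')\circ(\id+b_l)$ with $\|b'\|_2\leq Cs$, which gives the second.
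\end{proof}

Define the difference operator
\[
D_JW := \frac1a\,(P_J^\ast W-W)
\]
on vector fields. By Lemma~\ref{lem:probe} and a Taylor expansion of $(DP_J)^{-1}(W\circ P_J)$,
\begin{equation}\label{eq:diff}
\|D_JW\|_0 \leq C\|W\|_1, \qquad \|D_JW-[F_J,W]\|_q \leq Ca\|W\|_{q+2} \quad (q=0,1).
\end{equation}
These estimates are local. For small~$a$, the norms on the left may be taken on any ball, and those on the right on the concentric ball whose radius is larger by~$1/2$. Splitting $D_{J'}W$ into $[F_{J'},W]$ and a remainder, we also obtain
\begin{equation}\label{eq:diff2}
\big|\big(D_JD_{J'}W-[F_J,[F_{J'},W]]\big)(x)\big| \leq Ca\|W\|_3,
\end{equation}
where the norm is taken on the unit ball around~$x$.

We now look for a combination of single and double brackets along which $\psi$ increases. For $I=(i_1,\ldots,i_k)$ and $1\leq l\leq k$, put
\[
I_l := (i_1,\ldots,i_l), \qquad I^l := (i_1,\ldots,i_k,i_k,i_{k-1},\ldots,i_{l+1}),
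\]
where $I^k=I$. Suppressing the dependence on~$I$, let $A_l:=F_{I_l}$ and $B_l:=(-1)^{k-l}F_{I^l}$. Then
\begin{equation}\label{eq:AB}
A_k=B_k=F_I, \qquad A_l=[A_{l-1},F_{i_l}], \qquad B_{l-1}=-[B_l,F_{i_l}].
\end{equation}
Repeated use of the Jacobi identity $[A,[B,F_j]]=[[A,B],F_j]-[[A,F_j],B]$ yields finitely many integers~$n_{J,j}$, which depend only on $m$ and~$r$, such that
\begin{equation}\label{eq:n}
\sum_{|I|\leq r}\ \sum_{l=1}^{|I|-1}[A_l,B_l] = \sum_{J,j}n_{J,j}\,[F_J,F_j].
\end{equation}
Define a function~$\Theta$ and a vector field~$\Gamma$ by
\begin{equation}\label{eq:Gamma}
\Theta := \sum_{|I|\leq r}(F_I\psi)^2, \qquad
\Gamma := \sum_{|I|\leq r}\Big((F_I\psi)F_I+\sum_{l=1}^{|I|-1}\big((B_l\psi)A_l-(A_l\psi)B_l\big)\Big).
\end{equation}

\begin{lem}\label{lem:identity}
We have $\Gamma\psi=\Theta$. Moreover, for every $\eta\in\R$ and $\varphi:=\psi-\eta$,
\[
\sum_{|I|\leq r}\ \sum_{l=2}^{|I|}[A_{l-1},[B_l,\varphi F_{i_l}]]+\sum_{J,j}n_{J,j}[F_J,\varphi F_j] = \Gamma+\sum_{j=1}^m q^jF_j,
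\]
where each~$q^j$ is a fixed linear combination of functions $F_J\psi$ and $F_J(F_{J'}\psi)$.
\end{lem}
\begin{proof}
The vector field $(B_l\psi)A_l-(A_l\psi)B_l$ annihilates~$\psi$, so $\Gamma\psi=\Theta$. The product rule and~\eqref{eq:AB} give
\[
[A_{l-1},[B_l,\varphi F_{i_l}]] = (B_l\psi)A_l-(A_{l-1}\psi)B_{l-1}+(A_{l-1}(B_l\psi))F_{i_l}-\varphi[A_{l-1},B_{l-1}].
\]
Summed over $l=2,\ldots,|I|$, the first two terms give the summand of~$\Gamma$ that belongs to~$I$, minus $(B_1\psi)F_{i_1}$. Finally, $[F_J,\varphi F_j]=(F_J\psi)F_j+\varphi[F_J,F_j]$. By~\eqref{eq:n}, all terms with the factor~$\varphi$ cancel.
\end{proof}

We replace the brackets in Lemma~\ref{lem:identity} by differences and add a high-gain term, whose task is to dominate the~$q^jF_j$:
\begin{equation}\label{eq:A}
\mathcal{A}(\varphi) := \frac1a\sum_{j=1}^mD_{(j)}(\varphi F_j)+\sum_{|I|\leq r}\ \sum_{l=2}^{|I|}(-1)^{|I|-l}D_{I_{l-1}}D_{I^l}(\varphi F_{i_l})+\sum_{J,j}n_{J,j}D_J(\varphi F_j).
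\end{equation}

\begin{exmp}
For $r=2$, the last two sums in~\eqref{eq:A} can be taken to be
\[
\sum_{i,j=1}^m\big(D_{(i)}D_{(i,j)}(\varphi F_j)+D_{(i,j,j)}(\varphi F_i)\big).
\]
\end{exmp}

Expanding the differences and using $P_J^\ast P_{J'}^\ast=(P_{J'}\circ P_J)^\ast$, we can write
\begin{equation}\label{eq:stations}
\mathcal{A}(\varphi) = \sum_{\ell=1}^Lc_\ell\,S_\ell^\ast(\varphi F_{j_\ell}), \qquad |c_\ell|\leq Ca^{-2}, \qquad \sum_{\ell=1}^Lc_\ell\,\mathbf{e}_{j_\ell}=0.
\end{equation}
Here $L$ does not depend on~$a$, and $S_\ell$ is the end map of a word~$\mathbf{w}_\ell$ that consists of at most two probes.

\begin{defn}\label{def:dither}
To \emph{run} a word $((i_1,s_1),\ldots,(i_n,s_n))$ on an interval means to split the interval into $n$ equal pieces and to choose~$u$ constant on the $l$th piece, with $a\int u=s_l\mathbf{e}_{i_l}$ there. For the empty word, $u=0$. The $1$-periodic dithers $u=u_a$ and $v=v_a$ are defined as follows. Split $[0,1)$ into $L$ equal intervals, and split the $\ell$th interval into thirds.
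\begin{itemize}
\item On the first third, $u$ runs~$\mathbf{w}_\ell$ and $v=0$.
\item On the second third, $u=0$ and $v=3Lc_\ell\,\mathbf{e}_{j_\ell}$.
\item On the last third, $u$ runs the inverse of~$\mathbf{w}_\ell$ and $v=0$.
\end{itemize}
\end{defn}

Both dithers are piecewise constant and have zero mean. Let $g_\tau$, with $g_0=\id$, be the flow of
\begin{equation}\label{eq:flow}
\frac{\mathrm{d}x}{\mathrm{d}\tau} = a\sum_{i=1}^mu^i(\tau)F_i(x).
\end{equation}
It equals~$S_\ell$ on the second third of the $\ell$th interval and returns to the identity at the end of that interval. By Lemma~\ref{lem:probe},
\begin{equation}\label{eq:near}
\|g_\tau-\id\|_2 \leq Ca \qquad \forall\tau\in\R.
\end{equation}
For $\eta\in\R$ and $d=(d_{\ru},d_{\ry})\in\R^m\times\R$, set
\begin{equation}\label{eq:G}
G(\tau,\cdot\,,\eta,d) := g_\tau^\ast\Big(F_0+\sum_{j=1}^m\Big(d_{\ru}^j+\frac1a\,v^j(\tau)(\psi+d_{\ry}-\eta)\Big)F_j\Big).
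\end{equation}

\begin{prop}\label{prop:normal}
Suppose that Assumption~\ref{ass:bounds} holds and that $u=u_a$, $v=v_a$. There are $a_0,C>0$ with the following property. Let $a\leq a_0$, let $\delta=(\delta_{\ru},\delta_{\ry})$ be a signal on $[0,1)$, and let $\sigma\geq\max\{a,\|\delta_{\ry}\|/a,a^2\|\delta_{\ru}\|\}$. Then, for all $x$ and~$\eta$,
\[
a\int_0^1G(\tau,x,\eta,\delta(\tau))\dd\tau = \frac1a\sum_{j=1}^m\big((F_j\psi)(x)+b^j\big)F_j(x)+\Gamma(x)+\varrho
\]
for some $b\in\R^m$ and $\varrho\in\R^N$ with $|b|+|\varrho|\leq C\big(\sigma+a|x|+a|\psi(x)-\eta|\big)$.
\end{prop}
\begin{proof}
With $\varphi:=\psi-\eta$, the left-hand side is the value at~$x$ of
\[
\mathcal{A}(\varphi)+a\int_0^1g_\tau^\ast F_0\dd\tau+\sum_{j=1}^m\int_0^1\big(a\delta_{\ru}^j+v^j\delta_{\ry}\big)(\tau)\,g_\tau^\ast F_j\dd\tau.
\]
Since $F_j$ is invariant under its own flow,
\[
D_{(j)}(\varphi F_j) = \frac{\psi\circ\Phi^{F_j}_a-\psi}{a}\,F_j = \big(F_j\psi+O(a(1+|x|))\big)F_j.
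\]
This error is assigned to~$b^j$. On the unit ball around~$x$ we have $\|\varphi F_j\|_3\leq C(1+|x|+|\varphi(x)|)$. By \eqref{eq:diff}, \eqref{eq:diff2}, and Lemma~\ref{lem:identity}, the last two sums in~\eqref{eq:A} equal $\Gamma+\sum_jq^jF_j$ up to an error $O(a(1+|x|+|\varphi(x)|))$. We assign this error to~$\varrho$, and $aq^j=O(a(1+|x|))$ to~$b^j$. The drift term is $O(a(1+|x|))$ by~\eqref{eq:near} and is assigned to~$\varrho$.

Finally, $|a\delta_{\ru}^j+v^j\delta_{\ry}|\leq C\sigma/a$ by~\eqref{eq:stations}, and $g_\tau^\ast F_j=F_j+O(a)$ by~\eqref{eq:near}. Hence the disturbances contribute $O(\sigma)$ to both $b$ and~$\varrho$.
\end{proof}

\section{Extremum Seeking Control}\label{sec:ES}
Let $F_0,\ldots,F_m$ be smooth vector fields and $\psi$ a smooth function on a manifold $\X\subset\R^N$. The closed-loop system of~\cite{SD} on $\M:=\X\times\R$ is
\begin{subequations}\label{eq:loop}
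\begin{align}
\dot x &= F_0(x)+\sum_{i=1}^m\ru^iF_i(x), & \hat y &= \psi(x)+d_{\ry}(t),\\
\ru &= a\omega\,u(\omega t)+\frac1a\,v(\omega t)(\hat y-\eta)+d_{\ru}(t), & \dot\eta &= h(\hat y-\eta).
\end{align}
\end{subequations}
Here $a,\omega,h>0$ are parameters, $u,v$ are $T$-periodic signals, and $d=(d_{\ru},d_{\ry})$ is a disturbance signal. We first consider general dithers and a fixed~$a$.

\begin{assum}\label{ass:closing}
All maximal solutions of~\eqref{eq:flow} on~$\X$ are defined on~$\R$, and $g_T=\id$.
\end{assum}

\begin{rem}
Assumption~\ref{ass:closing} holds in the setting of~\cite{SD}, where $F_1,\ldots,F_m$ are complete and commute and $u$ has zero mean. It holds for arbitrary complete $F_1,\ldots,F_m$ if $u=u_a$. It also holds for every odd~$u$ for which~\eqref{eq:flow} is complete, since then $x(\tau)$ and $x(T-\tau)$ are solutions that agree at~$T/2$.
\end{rem}

The change of coordinates $x(t)=g_{\omega t}(\tilde x(t))$ turns~\eqref{eq:loop} into the \emph{pull-back system}
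\begin{equation}\label{eq:pull}
\dot{\tilde x} = G(\omega t,\tilde x,\eta,d(t)), \qquad \dot\eta = h\big(\psi(g_{\omega t}(\tilde x))+d_{\ry}(t)-\eta\big),
\end{equation}
with $G$ as in~\eqref{eq:G}. Under Assumption~\ref{ass:closing}, $g_\tau$ is $T$-periodic, and its spatial derivatives are continuous in $(\tau,x)$. Thus~\eqref{eq:pull} is of the form~\eqref{eq:osc}, and Proposition~\ref{prop:equiv} gives the following result.

\begin{thm}\label{thm:1}
Suppose that Assumption~\ref{ass:closing} holds, and let $K\subset\M$ be nonempty and compact.
\begin{enumerate}[label=(\alph*)]
\item System~\eqref{eq:pull} is small-disturbance SGPUAS w.r.t.~$K$ if and only if its averaged system~\eqref{eq:avg} is 0-GAS w.r.t.~$K$.
\item System~\eqref{eq:pull} is large-disturbance SGPUAS w.r.t.~$K$ if and only if its averaged system~\eqref{eq:avg} is ISS w.r.t.~$K$.
\end{enumerate}
In each case, the two systems admit the same comparison functions.
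\end{thm}

\begin{rem}
In the setting of~\cite{SD} we have $g_\tau^\ast F_j=F_j$. Then $\delta$ enters the averaged system only through the phase average~$w$ of $(\delta_{\ru}+v\delta_{\ry}/a,\delta_{\ry})$, and we recover the system with right-hand side \cite[(28)]{SD}. We have $\|w\|\leq C\|\delta\|$, and every~$w$ arises from the phase-independent input $\delta=w$. So the two notions of ISS coincide. Together with the cascade property of the filter \cite[Proposition~3]{SD}, the ``if'' parts above give \cite[Theorem~1]{SD}. Without commutativity, phase-dependent inputs cannot be omitted; see Section~\ref{sec:resonance}.
\end{rem}

From now on, $u=u_a$ and $v=v_a$ are the dithers of Definition~\ref{def:dither}. We replace the hypothesis on the averaged system by conditions on the plant. Completeness is not assumed. Recall the function~$\Theta$ from~\eqref{eq:Gamma}.

\begin{assum}\label{ass:ascent}
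The function~$\psi$ attains its maximum~$y_\ast$; let $K:=\psi^{-1}(y_\ast)$. There is $y_0\in[-\infty,y_\ast)$ such that $\{\psi\geq y\}$ is compact for every $y>y_0$, and $\Theta>0$ on $\{y_0<\psi<y_\ast\}$.
\end{assum}

\begin{assum}\label{ass:nondeg}
The set~$K$ is a single point~$x_\ast$, at which the Hessian of~$\psi$ is negative definite. The vectors $F_I(x_\ast)$ with $|I|\leq r$ span $T_{x_\ast}\X$. The span of $F_1(x),\ldots,F_m(x)$ has constant dimension for $x$ near~$x_\ast$.
\end{assum}

The size of the perturbations is measured by
\begin{equation}\label{eq:mu}
\mu := a+a^{-3}\|d_{\ry}\|^2+a^3\|d_{\ru}\|^2.
\end{equation}

\begin{thm}\label{thm:2}
Suppose that Assumption~\ref{ass:ascent} holds. Fix $h>0$ and a compact set $\mathcal{C}\subset\{\psi>y_0\}\times\R$. There are $\mu_0>0$, $\beta\in\mathcal{KL}$, and $\gamma\in\mathcal{K}$ such that the following holds for all $a,\omega,d$ with $\mu\leq\mu_0$ and $\omega\geq a^{-6}$, all $t_0\in\R$, and all $(x(t_0),\eta(t_0))\in\mathcal{C}$.
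\begin{enumerate}[label=(\alph*)]
\item The solution of~\eqref{eq:loop} with $u=u_a$, $v=v_a$ exists for all $t\geq t_0$, and
\[
|x(t)|_K \leq \beta\big(|x(t_0)|_K,(t-t_0)/a\big)+\gamma(\mu).
\]
\item If Assumption~\ref{ass:nondeg} also holds, then
\begin{equation}\label{eq:main}
|x(t)-x_\ast| \leq C\big(e^{-\lambda(t-t_0)/a}\,|x(t_0)-x_\ast|+\mu\big) \qquad \forall t\geq t_0,
\end{equation}
where $C,\lambda>0$ do not depend on $a,\omega,d,t_0$ or on the initial value in~$\mathcal{C}$.
\end{enumerate}
\end{thm}

The restriction $\mu\leq\mu_0$ can be removed under the following global conditions.

\begin{assum}\label{ass:growth}
The data $F_0,\ldots,F_m,\psi$ have extensions to~$\R^N$ that satisfy Assumption~\ref{ass:bounds}. Moreover, $y_0=-\infty$, and there is $c>0$ such that $y_\ast-\psi(x)\geq c|x|^2$ and $\Theta(x)\geq c|x|^2$ for all $x\in\X$ outside a compact set.
\end{assum}

\begin{thm}\label{thm:3}
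Suppose that Assumptions~\ref{ass:ascent}--\ref{ass:growth} hold. There are $a_0,C,\lambda>0$ such that, for every $a\in(0,a_0]$ and all $\rho,\bar d>0$, there is $h_0>0$ with the following property. If $h\geq h_0$, $\omega\geq h_0h$, $\|d\|\leq\bar d$, $t_0\in\R$, and $|x(t_0)|,|\eta(t_0)|\leq\rho$, then the solution of~\eqref{eq:loop} with $u=u_a$, $v=v_a$ exists for all $t\geq t_0$ and satisfies~\eqref{eq:main}.
\end{thm}

The proofs are given in Appendix~\ref{sec:appendix}. With $h=\sqrt\omega$, the conditions on $h$ and~$\omega$ in Theorem~\ref{thm:3} hold for all large~$\omega$. We then obtain for~$x$ the large-disturbance estimate of Definition~\ref{def:sgpuas}, with the offset~$Ca$ in place of~$\nu$.

\begin{rem}\label{rem:tuning}
In Theorem~\ref{thm:2}(b), take $a=\sqrt\varepsilon$ and $\omega\geq\varepsilon^{-3}$. If $\|d_{\ry}\|\leq\varepsilon$ and $\|d_{\ru}\|\leq1/\sqrt\varepsilon$, then $\mu\leq3\sqrt\varepsilon$. Hence, for small~$\varepsilon$,
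\[
\limsup_{t\to\infty}|x(t)-x_\ast| \leq C\sqrt\varepsilon, \qquad \limsup_{t\to\infty}\big(y_\ast-\psi(x(t))\big) \leq C\varepsilon.
\]
These bounds concern the physical state, including the motion caused by the dither. The designer has to know $r$ and~$\varepsilon$. The constants depend on~$r$, and the amplitude and the number of switchings of~$u_a$ grow as $a\to0$ if $r\geq2$. We make no optimality claim about the control effort.
\end{rem}

The order~$\sqrt\varepsilon$ cannot be improved, by the classical argument of two indistinguishable objectives (cf.~\cite{NY1983}). By an \emph{output feedback} we mean a deterministic rule that computes $\ru(t)$ from~$t$ and the history of~$\hat y$, and that yields unique forward complete solutions in the scenarios considered.

\begin{prop}\label{prop:lower}
Suppose that Assumptions~\ref{ass:ascent} and~\ref{ass:nondeg} hold. There is $c>0$ such that, for every small $\varepsilon>0$, there is a smooth~$\psi_\varepsilon$ with $|\psi_\varepsilon-\psi|\leq\varepsilon$ that satisfies the same assumptions and has the following property. For $d_{\ru}=0$, every output feedback, and every initial state, the upper limit of the distance from $x(t)$ to the maximizer is at least $c\sqrt\varepsilon$ in one of two scenarios: the objective is~$\psi_\varepsilon$ and $d_{\ry}=0$, or the objective is~$\psi$ and $d_{\ry}$ is a suitable signal with $\|d_{\ry}\|\leq\varepsilon$.
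\end{prop}
\begin{proof}
We work in a chart centered at~$x_\ast$. Fix a diffeomorphism~$\chi$ that equals the identity outside the unit ball and moves the origin. Let $\ell:=c'\sqrt\varepsilon$, where $c'$ is so small that $y_\ast-\psi\leq\varepsilon$ on the ball of radius~$\ell$. Put $\psi_\varepsilon(x):=\psi(\ell\chi^{-1}(x/\ell))$ on this ball and $\psi_\varepsilon:=\psi$ elsewhere. Then $|\psi_\varepsilon-\psi|\leq\varepsilon$. For small~$\varepsilon$, the only critical point of~$\psi_\varepsilon$ in the ball is the nondegenerate maximizer $x_\varepsilon=\ell\chi(0)$. The spanning and rank conditions hold throughout the ball, so $\psi_\varepsilon$ satisfies both assumptions. Moreover, $|x_\varepsilon-x_\ast|\geq2c\sqrt\varepsilon$ for some $c>0$.

Let $x$ be the solution in the first scenario. It is also the solution in the second scenario with $d_{\ry}(t):=(\psi_\varepsilon-\psi)(x(t))$, because the measurements agree. The claim follows from $|x(t)-x_\varepsilon|+|x(t)-x_\ast|\geq2c\sqrt\varepsilon$.
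\end{proof}

Since the two scenarios produce the same trajectory and $|x_\varepsilon-x_\ast|\leq C\sqrt\varepsilon$, the tuning of Remark~\ref{rem:tuning} achieves an error $O(\sqrt\varepsilon)$ in both. The upper and lower bounds therefore match.

\section{Examples}\label{sec:examples}

\subsection{A resonance caused by noncommutativity}\label{sec:resonance}
We show that \cite[Theorem~1(b)]{SD} becomes false if commutativity is simply deleted. The mechanism is the failure of weak averages described in~\cite{NT2001}. On $\X=\R^2$, let
\[
F_0 = -(1+x_2^2)\,x_1\frac{\partial}{\partial x_1}-\tanh(x_2)\frac{\partial}{\partial x_2}, \qquad F_1=\frac{\partial}{\partial x_1}, \qquad F_2=x_1\frac{\partial}{\partial x_2}, \qquad \psi=-\frac{|x|^2}{2},
\]
and let $u(\tau)=(\cos\tau,0)$, $v(\tau)=(\sin\tau,0)$. Then $g_\tau(x)=x+a\sin(\tau)\mathbf{e}_1$, so Assumption~\ref{ass:closing} holds. The $\X$-component of the averaged system is
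\[
\dot x_1 = -(3/2+x_2^2)\,x_1+w_1, \qquad \dot x_2 = -\tanh x_2+x_1w_2+aw_3,
\]
where $w_1,w_2,w_3$ are the phase averages of $\delta_{\ru}^1+\delta_{\ry}\sin(\tau)/a$, of $\delta_{\ru}^2$, and of $\delta_{\ru}^2\sin\tau$. (The superscripts on~$\delta_{\ru}$ denote components.)

The averaged system \cite[(31)]{SD} is the case $w_3=0$. In this case, $V:=x_1^2/2+\ln\cosh x_2$ satisfies
\[
(1+x_2^2)\,\dot V \leq -|x|^2/2+w_1^2+w_2^2,
\]
by Young's inequality and $(1+s^2)\tanh^2s\geq s^2$. So that system is ISS w.r.t.\ the origin. However, the input $\delta_{\ru}=(0,(4/a)\sin\tau)$, $\delta_{\ry}=0$ gives $\dot x_2\geq1$. By Theorem~\ref{thm:1}, the pull-back system is not large-disturbance SGPUAS w.r.t.\ any compact set, for any $a>0$.

\subsection{Unicycle and chained systems}
Consider a unicycle with state $(p_1,p_2,\theta)$ in which both velocities are inputs:
\[
F_1=\cos\theta\,\frac{\partial}{\partial p_1}+\sin\theta\,\frac{\partial}{\partial p_2}, \qquad F_2=\frac{\partial}{\partial\theta}.
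\]
The vector fields $F_1,F_2,[F_1,F_2]$ are orthonormal, so $\Theta\geq|\nabla\psi|^2$ for $r=2$. On $\X=\R^2\times\mathbb{S}^1$, the signal $\psi=4/(1+p_1^2+2p_2^2)$ from~\cite{SD} satisfies Assumption~\ref{ass:ascent} with $y_0=0$ and $K=\{0\}\times\mathbb{S}^1$. Hence Theorem~\ref{thm:2}(a) applies for every smooth drift, for instance an unknown side wind. On $\X=\R^3$, let $\psi$ be strongly concave with bounded second and third derivatives. Then Theorem~\ref{thm:3} applies for every smooth drift of at most linear growth, including $F_0(x)=x$.

Long brackets occur in the chained system on~$\R^N$, $N\geq3$, given by
\[
F_1=\frac{\partial}{\partial x_1}+\sum_{k=3}^Nx_{k-1}\frac{\partial}{\partial x_k}, \qquad F_2=\frac{\partial}{\partial x_2}.
\]
These vector fields are everywhere independent, and their brackets span for $r=N-1$. For every smooth strongly concave~$\psi$ and every smooth drift, Theorem~\ref{thm:2}(b) gives the accuracy $O(\sqrt\varepsilon)$ in every dimension~$N$.

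\appendix
\section{Appendix}\label{sec:appendix}
We first estimate curves whose velocity has the form in Proposition~\ref{prop:normal}. Then we show that a moving average of the pull-back state is such a curve. Throughout, Assumption~\ref{ass:ascent} holds, and we write
\[
V := y_\ast-\psi, \qquad p := (F_1\psi,\ldots,F_m\psi).
\]
For $0<a\leq1$ and $\mu\geq a$, let $\sigma:=\sqrt{a\mu}$. Then
\begin{equation}\label{eq:sigma}
a\leq\sigma\leq\mu=\sigma^2/a.
\end{equation}
If $\mu$ is given by~\eqref{eq:mu}, then also $\sigma\geq\|d_{\ry}\|/a$ and $\sigma\geq a^2\|d_{\ru}\|$.

Fix $\kappa>0$. A $C^1$ curve $z\colon[0,s_{\max})\to\X$ is called an \emph{$(a,\mu)$-curve} if at each time there are $b,\varrho$ with
\begin{equation}\label{eq:curve}
z' = \frac1a\sum_{j=1}^m(p_j(z)+b^j)F_j(z)+\Gamma(z)+\varrho, \qquad |b|+|\varrho|\leq\kappa(\sigma+a|z|).
\end{equation}
The vector~$\varrho$ is then tangent to~$\X$. The constants in the next two lemmas may depend on~$\kappa$, but not on $a$, $\mu$, or the curve.

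\begin{lem}\label{lem:coarse}
Let $y_1\in(y_0,y_\ast)$. There are $\mu_0>0$, $\beta_0\in\mathcal{KL}$, and $\gamma_0\in\mathcal{K}$ such that every $(a,\mu)$-curve with $\mu\leq\mu_0$ and $\psi(z(0))\geq y_1$ stays in $\{\psi\geq y_1\}$ and satisfies
\[
|z(s)|_K \leq \beta_0(|z(0)|_K,s)+\gamma_0(\mu).
\]
\end{lem}
\begin{proof}
Let $\Omega:=\{\psi\geq y_2\}$ for some $y_2\in(y_0,y_1)$. On this compact set, $|\mathrm{d}\psi|\leq C(1+|z|)$. We use $\Gamma\psi=\Theta$, the inequality $-|p|^2-\langle b,p\rangle\leq|b|^2/4$, and $2\sigma|z|\leq\mu+a|z|^2$. This gives
\begin{equation}\label{eq:V}
V' \leq \frac{|b|^2}{4a}-\Theta+C(1+|z|)|\varrho| \leq -\Theta+C(\mu+a|z|^2).
\end{equation}
By compactness, there is a locally Lipschitz $\alpha\in\mathcal{K}_\infty$ with $\Theta\geq\alpha(V)$ on~$\Omega$. Also $a|z|^2\leq C\mu$ on~$\Omega$. Thus $V'\leq-\alpha(V)/2$ whenever $V\geq\alpha^{-1}(C\mu)$. Choose~$\mu_0$ with $\alpha^{-1}(C\mu_0)<y_\ast-y_1$. Then the curve cannot leave $\{\psi\geq y_1\}$, and $V(z(s))$ is at most the larger of $\alpha^{-1}(C\mu)$ and the solution of $\zeta'=-\alpha(\zeta)/2$, $\zeta(0)=V(z(0))$. On~$\Omega$, the function~$V$ lies between two $\mathcal{K}_\infty$-functions of~$|z|_K$, and the claim follows.
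\end{proof}

At a nondegenerate maximum, \eqref{eq:V} only gives an error of order~$\sqrt\mu$. To reach the order~$\mu$, we split~$V$ into a fast and a slow part, in the manner of singular perturbation theory~\cite{Khalil}.

\begin{lem}\label{lem:sharp}
Suppose that Assumption~\ref{ass:nondeg} holds. In each of the following cases, there are $C_1,\lambda>0$ such that
\[
|z(s)-x_\ast| \leq C_1\big(e^{-\lambda s}|z(0)-x_\ast|+\mu\big).
\]
\begin{enumerate}[label=(\roman*)]
\item $z$ is any curve as in Lemma~\ref{lem:coarse}, with $\mu_0$ sufficiently small.
\item Assumption~\ref{ass:growth} holds, and $z$ is any $(a,\mu)$-curve with $a\leq a_0$, where $a_0$ is sufficiently small.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: Reduction to a neighborhood of~$x_\ast$.}
Let $\vartheta:=|z-x_\ast|$. We have
\begin{equation}\label{eq:quad}
c\vartheta^2\leq V\leq C\vartheta^2, \qquad \Theta\geq c\vartheta^2
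\end{equation}
on~$\Omega$ in case~(i) and on~$\X$ in case~(ii). Indeed, this follows near~$x_\ast$ from Assumption~\ref{ass:nondeg}, near infinity from Assumption~\ref{ass:growth}, and elsewhere from compactness. In case~(ii), the bound on~$\mathrm{d}\psi$ and hence~\eqref{eq:V} hold on all of~$\X$. There $a|z|^2\leq2a\vartheta^2+C\mu$, and the first term is absorbed by~$\Theta$ if $a_0$ is small. So in both cases
\begin{equation}\label{eq:V2}
V' \leq -2\lambda_1V+C\mu
\end{equation}
for some $\lambda_1>0$.

Let $\mathcal{U}:=\{V\leq v_0\}$, where $v_0>0$ is so small that $\vartheta\leq1$ on~$\mathcal{U}$ and the local statements below apply there. Choose~$\mu_0$ such that $C\mu_0\leq\lambda_1v_0$ in~\eqref{eq:V2}. If $\mu>\mu_0$, which occurs only in case~(ii), then~\eqref{eq:V2} gives $V(z(s))\leq e^{-2\lambda_1s}V(z(0))+C\mu^2/\mu_0$, and we are done. If $\mu\leq\mu_0$, then $V'\leq-\lambda_1V$ until the curve enters~$\mathcal{U}$, and it stays in~$\mathcal{U}$ afterwards. It therefore suffices to prove
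\begin{equation}\label{eq:goal}
V(z(s)) \leq Ce^{-\lambda_2s}V(z(0))+C\mu^2
\end{equation}
with some $\lambda_2>0$ for curves in~$\mathcal{U}$. For such curves, $|b|+|\varrho|\leq C\sigma$.

\emph{Step 2: Splitting of~$V$.}
After relabeling, $F_1,\ldots,F_k$ form a frame of the control distribution near~$x_\ast$. The remaining~$F_j$ are combinations of these with smooth coefficients. Hence $\hat p:=(p_1,\ldots,p_k)$ satisfies $|\hat p|\leq|p|\leq C|\hat p|$. The matrix
\[
H := -\big(F_i(F_j\psi)(x_\ast)\big)_{i,j\leq k}
\]
is symmetric and positive definite, since $x_\ast$ is a nondegenerate maximizer. Define
\[
Q := \tfrac12\langle H^{-1}\hat p,\hat p\rangle, \qquad W := V-Q.
\]
Then $c|p|^2\leq Q\leq C|p|^2$ and $|\mathrm{d}Q|\leq C|p|$. Since $\mathrm{d}\psi(x_\ast)=0$, we also have $|p|+|\Gamma|+|\mathrm{d}W|\leq C\vartheta$. For $i,j\leq k$ we have $F_ip_j=-H_{ij}+O(\vartheta)$. Together with $F_iV=-p_i$, this gives
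\begin{equation}\label{eq:FQ}
F_iQ = -p_i+O(\vartheta|p|), \qquad F_iW = O(\vartheta|p|),
\end{equation}
first for $i\leq k$ and then, by linearity, for all $i\leq m$.

\emph{Step 3: The fast part.}
We take~$v_0$ so small that the vector of errors in the first formula of~\eqref{eq:FQ} has norm at most $|p|/4$. Since $1+\sigma\leq2\sigma/a$,
\[
Q' \leq -\frac{3|p|^2}{4a}+C|p|\Big(\frac\sigma a+1+\sigma\Big) \leq -\frac{|p|^2}{2a}+C\frac{\sigma^2}{a} \leq -\frac{c_1}{a}\,Q+C\mu
\]
for some $c_1>0$. As $Q\leq CV$, it follows that
\begin{equation}\label{eq:Q}
Q(z(s)) \leq Ce^{-c_1s/a}\,V(z(0))+Ca\mu.
\end{equation}

\emph{Step 4: The slow part.}
By~\eqref{eq:FQ} and $\Gamma V=-\Theta$,
\[
W' \leq -\Theta+C\vartheta\Big(\frac{|p|^2+\sigma|p|}{a}+|p|+\sigma\Big) \leq -c\vartheta^2+C\vartheta\Big(\frac Qa+\mu\Big).
\]
The second inequality uses \eqref{eq:sigma}, \eqref{eq:quad}, and $2|p|\leq2\sigma|p|/a\leq|p|^2/a+\mu$. We insert~\eqref{eq:Q}, apply Young's inequality to the term $C\vartheta\mu$, and use $\vartheta\leq1$ and $W\leq V\leq C\vartheta^2$. For some $\lambda_2\in(0,c_1/2]$, this gives
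\[
W' \leq -\lambda_2W+C\mu^2+\frac Ca\,e^{-c_1s/a}\,V(z(0)).
\]
Because $a\leq1$,
\[
\int_0^se^{-\lambda_2(s-s')}\,\frac1a\,e^{-c_1s'/a}\dd s' \leq \frac{2}{c_1}\,e^{-\lambda_2s}.
\]
Hence $W(z(s))\leq Ce^{-\lambda_2s}V(z(0))+C\mu^2$. Adding~\eqref{eq:Q} and using $a\leq\mu$ proves~\eqref{eq:goal}.
\end{proof}

\subsection{A moving average of the pull-back state}\label{sec:moving}
Suppose that the data are defined on~$\R^N$, satisfy Assumption~\ref{ass:bounds}, and that the vector fields are tangent to~$\X$. Let $a$ be so small that Proposition~\ref{prop:normal} applies and $|x-\tilde x|\leq Ca\leq1$ by~\eqref{eq:near}. Consider a solution of~\eqref{eq:pull} in $\X\times\R$ with $|\tilde x(t_0)|\leq R$, $|\eta(t_0)|\leq\rho$, and $\|d_{\ry}\|\leq\bar d$. Let $[t_0,t_1)$ be the maximal interval on which it exists and $|\tilde x|<R+1$. On this interval, the filter equation gives
\[
|\eta|\leq R':=\rho+\bar d+\max_{|x|\leq R+2}|\psi(x)|, \qquad |\dot\eta|\leq2hR'.
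\]
In particular, $t_1=\infty$ if $|\tilde x|\leq R+1/2$ on $[t_0,t_1)$.

Let $\Lambda\geq1$ be a bound and a Lipschitz constant in $(x,\eta)$ for~$G$ on $\{|x|\leq R+2,\ |\eta|\leq R'\}$, uniformly in~$\tau$ and in the disturbance values under consideration. It does not depend on $h$ or~$\omega$. Let $\pi$ be a smooth retraction of a neighborhood of~$\X$ onto~$\X$. We write $C_R$ for constants that depend only on $R$ and the data. If $\Lambda/\omega$ is small in terms of~$R$, then
\[
z(t) := \pi(\bar x(t)), \qquad \bar x(t) := \omega\int_t^{t+1/\omega}\tilde x(t')\dd t',
\]
defines a $C^1$ curve in~$\X$ for $t\in[t_0,t_1-1/\omega)$. (Integration over a sliding period is also used in~\cite{FZ2020}.) We claim that, with $E:=C_R\Lambda(\Lambda+hR')/\omega$,
\begin{equation}\label{eq:z}
|z(t)-\tilde x(t')|\leq\frac E\Lambda \quad \text{for } t'\in[t,t+1/\omega], \qquad
\Big|\dot z(t)-\int_0^1G(\tau,z(t),\eta(t),\delta_t(\tau))\dd\tau\Big|\leq E.
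\end{equation}
Here $\delta_t(\tau):=d(t')$ for the $t'\in[t,t+1/\omega)$ with $\omega t'\equiv\tau \pmod 1$.

Indeed, $|\bar x(t)-\tilde x(t')|\leq\Lambda/\omega$ and $\pi(\tilde x(t'))=\tilde x(t')$. So $|z(t)-\tilde x(t')|\leq C_R\Lambda/\omega$, which implies the first estimate. Next,
\[
\dot z(t) = D\pi(\bar x(t))\ \omega\int_t^{t+1/\omega}G(\omega t',\tilde x(t'),\eta(t'),d(t'))\dd t'.
\]
Replacing $(\tilde x(t'),\eta(t'))$ by $(z(t),\eta(t))$ causes an error of at most $C_R\Lambda(\Lambda+hR')/\omega$. Replacing $D\pi(\bar x(t))$ by $D\pi(z(t))$ causes an error of at most $C_R\Lambda^2/\omega$. The resulting integral is tangent to~$\X$ at~$z(t)$, so $D\pi(z(t))$ leaves it unchanged. This proves~\eqref{eq:z}.

\subsection{Proof of Theorem~\ref{thm:2}}
Choose $y_1\in(y_0,y_\ast)$ and~$\rho$ such that $\psi(x)>y_1$ and $|\eta|\leq\rho$ on~$\mathcal{C}$. Choose~$R$ with $\{\psi\geq y_1\}\subset\{|x|\leq R-1\}$. Extend $F_0,\ldots,F_m,\psi$ smoothly to~$\R^N$, and multiply them by a compactly supported smooth function that equals~$1$ on $\{|x|\leq R+3\}$. The new data satisfy Assumption~\ref{ass:bounds}, and the vector fields remain tangent to~$\X$. On $[t_0,t_1)$ we have $|x|\leq R+2$, so the modification does not affect the solution there.

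Let $\mu_0\leq1$. Then $a\leq\mu_0$, $\|d_{\ry}\|\leq1$, and $\|d_{\ru}\|\leq a^{-3/2}$. By \eqref{eq:stations} and~\eqref{eq:near}, we can take $\bar d=1$ and $\Lambda=Ca^{-3}$ in Section~\ref{sec:moving}. For $\omega\geq a^{-6}$, this gives $\Lambda/\omega\leq Ca^3$ and $E\leq C$. If $\mu_0$ is small, then also $E/\Lambda\leq a\leq1/2$ and $t_1>t_0+1/\omega$.

We have $|\psi(z)-\eta|\leq2R'$. By~\eqref{eq:z} and Proposition~\ref{prop:normal}, $s\mapsto z(t_0+as)$ is therefore an $(a,\mu)$-curve, with $\kappa$ independent of $a,\omega,d,t_0$ and of the initial value. Moreover, $|z-x|\leq Ca$, so $\psi(z(t_0))\geq y_1$ if $\mu_0$ is small. By Lemma~\ref{lem:coarse}, $|z|\leq R-1$. Thus $|\tilde x|\leq R$ on $[t_0,t_1)$ by~\eqref{eq:z}, and $t_1=\infty$.

Since $|z-x|\leq C\mu$, Lemma~\ref{lem:coarse} gives
\[
|x(t)|_K \leq \beta_0\big(2|x(t_0)|_K,(t-t_0)/a\big)+\beta_0(2C\mu,0)+\gamma_0(\mu)+C\mu.
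\]
This is~(a). Part~(b) follows in the same way from Lemma~\ref{lem:sharp}(i). \qed

\subsection{Proof of Theorem~\ref{thm:3}}
We use the extensions from Assumption~\ref{ass:growth}. In this proof, constants denoted by~$C$ do not depend on $a,\rho,\bar d,R,h,\omega$. Fix a small~$a$ and numbers $\rho,\bar d$, and let $R\geq\rho+1$ be arbitrary for the moment. This determines $R'$ and~$\Lambda$ in Section~\ref{sec:moving}.

If $h\geq h_0\geq1$ and $\omega\geq h_0h$, then $E\leq C_R\Lambda(\Lambda+R')/h_0$. For large~$h_0$, the curve~$z$ is therefore well defined, $E\leq a$, and $\Lambda h^{-1/2}\leq a$. Put $t_2:=t_0+h^{-1/2}\leq t_0+a$. Then $t_1>t_2+1/\omega$, and
\begin{equation}\label{eq:transient}
|x(t)-x(t_0)|+|z(t)-x(t_0)| \leq Ca\leq1 \qquad \text{for } t\in[t_0,t_2].
\end{equation}

Next we estimate the filter error. For $t_0\leq t'\leq t<t_1-1/\omega$, compare both $\psi(x(t'))=\psi(g_{\omega t'}(\tilde x(t')))$ and $\psi(z(t))$ with $\psi(g_{\omega t'}(\tilde x(t)))$. Using $|\nabla\psi(x)|\leq C(1+|x|)$, we get
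\[
|\psi(x(t'))-\psi(z(t))| \leq C_R\Lambda(t-t')+Ca(1+|z(t)|).
\]
Variation of constants in the filter equation now yields
\[
|\eta(t)-\psi(z(t))| \leq 2R'e^{-h(t-t_0)}+\frac{C_R\Lambda}{h}+Ca(1+|z(t)|)+\|d_{\ry}\|.
\]
For $t\geq t_2$ and large~$h_0$, the first two terms sum to at most~$1$. Hence $a|\eta-\psi(z)|\leq C(\sigma+a|z|)$. By~\eqref{eq:z} and Proposition~\ref{prop:normal}, $s\mapsto z(t_2+as)$ is an $(a,\mu)$-curve, and $\kappa$ does not depend on $a,\rho,\bar d,R,h,\omega$.

Let $a_0,C_1,\lambda$ be given by Lemma~\ref{lem:sharp}(ii) for this~$\kappa$, with $a_0$ decreased to meet the smallness requirements above. These constants do not depend on~$R$. We may therefore choose
\[
R := 1+\rho+|x_\ast|+C_1\big(1+\rho+|x_\ast|+a+a^{-3}\bar d^{\,2}+a^3\bar d^{\,2}\big)
\]
and then~$h_0$. Lemma~\ref{lem:sharp}(ii) and~\eqref{eq:transient} give $|z|\leq R$. By~\eqref{eq:z}, $|\tilde x|\leq R+1/2$ on $[t_0,t_1)$, so $t_1=\infty$.

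For $t\geq t_2$, estimate~\eqref{eq:main} follows from Lemma~\ref{lem:sharp}(ii), from~\eqref{eq:transient}, from $|x-z|\leq Ca\leq C\mu$, and from $e^{-\lambda(t-t_2)/a}\leq e^{\lambda}e^{-\lambda(t-t_0)/a}$. For $t\leq t_2$, it follows from~\eqref{eq:transient} and $e^{-\lambda(t-t_0)/a}\geq e^{-\lambda}$. \qed

\end{document}
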